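# Optimal overshoot exponents in local exponential stabilization: two gaps, a higher-order Hautus test, and flexible-step MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for the largest exponent $q$ such that a smooth discrete-time control system can be steered to an equilibrium with state and input bounded by $C\|x(0)\|^q\theta^t$, where $\theta<1$. For the dynamic unicycle, the answer was recently found to be $1/2$. We show that the optimal exponents of all smooth systems form exactly the set $[0,1/3]\cup\{1/2,1\}$. A necessary and sufficient second-order test identifies the value $1/2$. Whenever any controller achieves an exponent above $1/3$, flexible-step model predictive control (MPC), with the state norm as generalized Lyapunov function, achieves the optimal one. For systems with invertible state Jacobian, a higher-order Hautus test yields an index $\kappa$ and the upper bound $1/\kappa$. This bound is attained if no mode is driven in one direction only, for example if no uncontrollable eigenvalue lies in $[1,\infty)$. For analytic systems of this class, finiteness of $\kappa$ is equivalent to exponential stabilizability with any overshoot function. The tests also apply at a prescribed decay rate. All results are local.

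*Keywords:* Exponential stabilization, Hautus test, Model predictive control, Homogeneous approximation, Nonholonomic systems.

## 1 Introduction

Many vehicles and underactuated machines have a linearization that is not stabilizable. Such a system may still be brought to rest exponentially fast, but it must first move much farther from the target than its initial distance. The size of this detour limits every controller for the system.

Kolsi, Ebenbauer, Gharesifard, and Suttner [1] determined the detour for the force- and torque-actuated unicycle. They showed that a bound $\|x(t)\|\le C\|x(0)\|^q\theta^t$ forces $q\le1/2$. They attained $q=1/2$ globally with the flexible-step MPC of [2], using the state norm and state-dependent weights, and they asked for a systematic treatment of other nonlinear systems. This raises three questions. Which exponents can be optimal? How is the optimal exponent read off from the model? Does flexible-step MPC attain it?

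The exponent $1$ belongs to the classical theory of the linearization [3], [4]. For driftless systems, exponential bounds with larger overshoot were obtained in [5], [6], [7]. The MPC theory of [8] assumes a null controllable homogeneous approximation, and [9] constructs one for nonholonomic kinematics and their fully actuated dynamic extensions. With a general drift, this assumption is the difficult part, because terms of even order may push the state in one direction only. The resulting obstructions to small-time controllability are studied in [10], [11], [12]. Sufficient conditions for stabilization through quadratic terms appear in [13], [14], and lower bounds on static feedback gains in [15]. We know of no earlier classification of the optimal exponents.

*Main contributions.* We prove the following local results.

1. The optimal exponent of a smooth system is $1$, $1/2$, or at most $1/3$, and explicit tests separate the three cases. Every number in $[0,1/3]$ occurs (Theorem 2). No controllability or invertibility assumption is needed.
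2. If the state Jacobian is invertible and there is no one-sided mode, the optimal exponent at a given decay rate is exactly $1/\kappa$, where $\kappa$ comes from a higher-order Hautus test (Theorem 1). Finitely many exceptional rates are excluded. For analytic control-affine systems in continuous time, $\kappa$ is given by Lie brackets (Corollary 2).
3. Under the assumptions of item 2, and for every smooth system with exponent above $1/3$, flexible-step MPC attains the optimal exponent (Theorem 3). In the latter case the state norm suffices. At the exponent $1/3$ it can fail.

The proofs use several established ideas. Weighted coordinates go back to [16], [17], and steering near a nontrivial loop is Coron's return method [18]. Rotation is used to overcome one-sided forcing in [19], [20], and symmetry in [21]. One step is modeled on Livšic's theorem [22], and another on Willems' storage functions [23].

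Section 2 fixes notation and Section 3 states the problem. Section 4 determines optimal exponents, Section 5 treats MPC, and Section 6 gives examples. Proofs are collected in the appendices.

## 2 Notation

Smooth means $C^\infty$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. Covectors are rows, on which a matrix $A$ acts by $\eta\mapsto\eta A$. The annihilator of a subspace $S$ is $S^\perp$. The letter $C$ denotes constants that may change from line to line. A set *positively spans* a vector space if its nonnegative combinations fill that space.

For $\theta\in(0,1)$, let $\ell_\theta$ be the Banach space of sequences with $\|w\|_\theta:=\sup_{t\ge0}\theta^{-t}\|w(t)\|<\infty$. We use the following standard fact. Suppose that $M$ has no eigenvalue of modulus $\theta$, and let $r\in\ell_\theta$. Then $z(t+1)=Mz(t)+r(t)$ has a solution in $\ell_\theta$ that depends linearly and boundedly on $r$. Every solution in $\ell_\theta$ satisfies

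$$
\|z\|_\theta\le C(\|z(0)\|+\|r\|_\theta),\qquad \eta z(0)=-\sum_{t\ge0}\lambda^{-t-1}\eta r(t), \tag{1}
$$

where the second relation holds whenever $\eta M=\lambda\eta$ and $|\lambda|>\theta$. To see this, sum the modes of modulus below $\theta$ forward in time and the others backward.

## 3 Problem statement and challenges

Consider

$$
x(t+1)=f(x(t),u(t)),\qquad f(0,0)=0, \tag{2}
$$

where $f$ is smooth near the origin of $\mathbb R^n\times\mathbb U$. The input space $\mathbb U$ may be any real Banach space, which will allow us to include continuous time. Write

$$
f(x,u)=Ax+Bu+Q(x,u)+O(\|(x,u)\|^3)
$$

with $Q$ quadratic. Let $S=\sum_{i<n}A^iB\mathbb U$ be the reachable subspace of the linearization. The eigenvalues of $A$ on $S^\perp$ are called *uncontrollable*.

**Definition 1.** Let $\gamma\in\mathcal K$ and $\theta\in(0,1)$. System (2) is *$\gamma$-stabilizable at rate $\theta$* if every sufficiently small $x_0$ is the initial state of a trajectory with

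$$
\|x\|_\theta+\|u\|_\theta\le\gamma(\|x_0\|).
$$

An exponent $q\in(0,1]$ is *attainable at rate $\theta$* if this holds with $\gamma(r)=Cr^q$ for some $C$. Let $q^*(\theta)$ be the supremum of these exponents, or $0$ if there are none. The *optimal overshoot exponent* is $q^*:=\sup_\theta q^*(\theta)$.

The definition only asks that trajectories exist. Upper bounds on $q^*$ therefore apply to all controllers, including discontinuous, dynamic, and time-varying ones. Unlike [1], we also bound the input. This makes no difference for the dynamic unicycle, whose input is a linear function of two consecutive states.

A rate $\theta$ is *admissible* if it is not the modulus of an eigenvalue of $A$. An eigenvalue is *critical* if $|\lambda|>\theta$. The function $q^*(\theta)$ is nondecreasing, so $q^*$ is determined by rates close to $1$. For these rates, critical means $|\lambda|\ge1$.

One might expect $1/q^*$ to count Lie brackets and hence to be an integer. This is false in general.

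**Proposition 1.** *Let $m\ge3$ be an integer and $\beta\in[0,1)$. The system*

$$
y(t+1)=2y(t)+u_1(t)^2+u_2(t)^3,\qquad z(t+1)=2^\beta z(t)+u_1(t)^{m-1}u_3(t) \tag{3}
$$

*has $q^*=1/(m+\beta)$.*

The proof is in Appendix A. The exponents of (3) fill the interval $(0,1/3]$. They arise because $u_1^2$ pushes $y$ in one direction and must be offset by a weaker term. We will see that a one-sided mode of this kind is necessary for a non-integer $1/q^*$ when $A$ is invertible.

## 4 Optimal overshoot exponents of nonlinear systems

### 4.1 A higher-order Hautus test

Let $E_N(\mathbf u)$ be the state reached from $0$ with the inputs $\mathbf u\in\mathbb U^N$. A smooth function $\psi$, defined near $0$, has *order at least $j$* if $\psi(E_N(\mathbf u))=O(\|\mathbf u\|^j)$ for every $N$. Set

$$
F_j:=\{d\psi(0):\ \psi\text{ has order at least }j\}.
$$

The space $F_1$ contains all covectors, $F_2=S^\perp$, and $F_{j+1}\subset F_j$. Each $F_j$ depends only on the Taylor polynomial of $f$ of degree $j-1$. It is invariant under $A$, because $\psi\circ f(\cdot,0)$ has order at least $j$ whenever $\psi$ does.

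**Definition 2.** The *Hautus index* $\kappa=\kappa(\theta)$ is the least $k\ge1$ such that $A$ has no critical eigenvalue on $F_{k+1}$. If there is no such $k$, then $\kappa=\infty$.

Thus $\kappa=1$ is the classical Hautus condition.

Given $k\ge1$, choose local coordinates $x=(x_1,\dots,x_k)$, grouped into possibly empty *layers*, with two properties. The components of $x_j$ have order at least $j$, and the differentials of $x_j,\dots,x_k$ at $0$ form a basis of $F_j$. Such *adapted coordinates* exist by the definition of $F_j$. For $k\le2$ we take them linear. Put

$$
\Delta_\delta x:=(\delta x_1,\delta^2x_2,\dots,\delta^kx_k),\qquad V(x):=\max_j\|x_j\|^{1/j}.
$$

In weighted degrees of monomials, $x_j$ counts $j$ and $u$ counts $1$.

**Lemma 1.** *Assume that $A$ is invertible or $k\le2$. In adapted coordinates, the Taylor expansion of the $j$-th layer $f_j$ has no term of weighted degree below $j$. Hence $f^\delta(x,u):=\Delta_{1/\delta}f(\Delta_\delta x,\delta u)$ extends smoothly to $\delta=0$, where it defines the system*

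$$
x_j(t+1)=A_jx_j(t)+P_j(x_1(t),\dots,x_{j-1}(t),u(t)),\qquad j=1,\dots,k. \tag{4}
$$

*The $P_j$ are weighted homogeneous polynomials of degree $j$. The matrix $A$ is block triangular with diagonal blocks $A_j$.*

The proof is in Appendix B. Now suppose that $\kappa<\infty$, and fix adapted coordinates with $k=\kappa$.

**Definition 3.** A *one-sided mode* consists of an even $j\le\kappa$, a real $\lambda>\theta$, and a real covector $\eta\ne0$ with $\eta A_j=\lambda\eta$, such that

$$
\sum_{t\ge0}\lambda^{-t-1}\eta P_j(x_1(t),\dots,x_{j-1}(t),u(t))\ge0 \tag{5}
$$

for every trajectory of the first $j-1$ layers of (4) that starts at $0$ and has state and input in $\ell_\theta$.

**Theorem 1.** *Let $\theta$ be admissible. Assume that $A$ is invertible or $\kappa\le2$.*

*(a) We have $q^*(\theta)\le1/\kappa$, where $1/\infty=0$.*

*(b) If $\kappa<\infty$ and there is no one-sided mode, then every small $x_0$ is the initial state of a trajectory of (2) with*

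$$
\|u\|_\theta\le CV(x_0),\qquad \|x_j\|_\theta\le CV(x_0)^j\quad(j=1,\dots,\kappa). \tag{6}
$$

*In particular, $q^*(\theta)=1/\kappa$, and this exponent is attainable.*

*(c) If $f$ is analytic and $\kappa=\infty$, then (2) is not $\gamma$-stabilizable at rate $\theta$ for any $\gamma\in\mathcal K$.*

The proof is in Appendix C. Part (b) does not assume that (2) or (4) is controllable or accessible. Noncritical modes may be unreachable or driven in one direction only.

**Corollary 1.** *Let $A$ be invertible and $\theta$ admissible. Suppose that $A$ has no real eigenvalue $\lambda>\theta$ on $F_j/F_{j+1}$ for any even $j$. This holds if no uncontrollable eigenvalue is real and larger than $\theta$, and it holds if $f$ is odd. Then $q^*(\theta)=1/\kappa(\theta)$. If $f$ is analytic, then (2) is $\gamma$-stabilizable at rate $\theta$ for some $\gamma\in\mathcal K$ if and only if $\kappa(\theta)<\infty$.*

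*Proof.* The critical eigenvalues of $A_j$ are those of $A$ on $F_j/F_{j+1}$, so there is no one-sided mode and Theorem 1 applies. If $f$ is odd, then so is every $E_N$. For even $j$, the odd part of a function of order at least $j$ then has order at least $j+1$, and therefore $F_j=F_{j+1}$. $\square$

For these systems, the trade-off between speed and overshoot is a staircase. The exponent can change only when $\theta$ crosses the modulus of an uncontrollable eigenvalue.

In continuous time, consider analytic vector fields and the system

$$
\dot x=g_0(x)+\sum_{i=1}^mu_ig_i(x),\qquad g_0(0)=0. \tag{7}
$$

Let $L_k$ be spanned by the values at $0$ of the iterated Lie brackets in which $g_1,\dots,g_m$ occur at most $k$ times in total. This space is invariant under $A_c:=Dg_0(0)$.

**Corollary 2.** *Let $\mu>0$ be such that $-\mu$ is not the real part of an eigenvalue of $A_c$. Suppose that $A_c$ has no real eigenvalue larger than $-\mu$ on any $L_{2j}/L_{2j-1}$, $j\ge1$. Let $\kappa$ be the least $k\ge1$ such that all eigenvalues of $A_c$ on $\mathbb R^n/L_k$ have real part below $-\mu$.*

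*If $\kappa<\infty$, then every small initial state admits a measurable input with*

$$
\|x(t)\|+\|u(t)\|\le C\|x(0)\|^{1/\kappa}e^{-\mu t},
$$

*and no larger exponent is possible. If there is no such $k$, then no bound of the form $\gamma(\|x(0)\|)e^{-\mu t}$ with $\gamma\in\mathcal K$ is possible.*

The proof is in Appendix D. The Hermes condition [10] requires $L_{2j}=L_{2j-1}$. Here these quotients may be nonzero, and only some of their real eigenvalues are excluded.

### 4.2 The set of optimal exponents

At second order, all obstructions have a finite description.

**Definition 4.** Let $\lambda$ be critical, and let $\eta\ne0$ satisfy $\eta A=\lambda\eta$ and $\eta B=0$. For a quadratic form $h$ on $S$, set

$$
D(x,u):=\eta Q(x,u)+h(Ax+Bu)-\lambda h(x),\qquad (x,u)\in S\times\mathbb U.
$$

We call $(\lambda,\eta,h)$ a *quadratic obstruction* if one of the following holds:

- (O1) $D\equiv0$, where $\lambda,\eta,h$ may be complex;
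- (O2) $D\ge0$, where $\lambda>0$ and $\eta,h$ are real.

For $\mathbb U=\mathbb R^m$ and each eigenvalue $\lambda$, (O1) is a linear equation and (O2) is a linear matrix inequality in $(\eta,h)$.

**Theorem 2.** *Let $f$ be smooth and $\theta$ admissible.*

*(a) If no uncontrollable eigenvalue is critical, then $q^*(\theta)=1$.*

*(b) If some uncontrollable eigenvalue is critical and there is no quadratic obstruction, then $q^*(\theta)=1/2$.*

*(c) If there is a quadratic obstruction, then $q^*(\theta)\le1/3$.*

*In cases (a) and (b), the assumptions of Theorem 1(b) hold with $\kappa=1$ and $\kappa=2$, respectively, so the exponent is attainable. The set of values of $q^*$ over all smooth systems is exactly*

$$
[0,\tfrac13]\cup\{\tfrac12,1\}.
$$

*Each value is taken by a polynomial system with two states and three inputs.*

The proof is in Appendix E. In particular, any controller with an exponent slightly above $1/3$ certifies that the exponent $1/2$ is attainable.

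## 5 Attaining the optimal exponent by flexible-step MPC

We use the scheme of [1], [2] with an added input bound. It is specified by a horizon $N$, a constant $c\ge1$, a generalized Lyapunov function $\mathcal V$, and an amplitude function $W$. For $x\ne0$, the weights are

$$
\sigma_i(x):=\frac{\mathcal V(x)}{4Nc\,W(x)}\quad(1\le i<N),\qquad \sigma_N(x):=1.
$$

In this section and in Appendix F, $x^i$ and $u^i$ denote predicted states and inputs.

**Problem 1.** Given $x^0\ne0$, minimize an arbitrary cost subject to $x^{i+1}=f(x^i,u^i)$ and

$$
\sum_{i=1}^N\sigma_i(x^0)\mathcal V(x^i)\le\tfrac12\mathcal V(x^0),\qquad \|u^i\|\le cW(x^0)\quad(0\le i<N). \tag{8}
$$

**Algorithm 1.**

1. Measure the state $x^0$. If it is zero, apply zero input from then on.
2. Compute a minimizer of Problem 1, or any feasible point.
3. Choose $l\in\{1,\dots,N\}$ with $\mathcal V(x^l)\le\mathcal V(x^0)/2$. By (8), $l=N$ is always allowed.
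4. Apply $u^0,\dots,u^{l-1}$ and return to step 1.

**Condition 1.** $\mathcal V=W=V$, the weighted norm of Section 4.1. The weights are then constant.

**Condition 2.** $\kappa=2$, $\mathcal V(x)=\|x\|$, and $W(x)=\|x\|^{1/2}$. Up to constants, this is the local form of the state-dependent choice made for the unicycle in [1].

**Theorem 3.** *Under the assumptions of Theorem 1(b), choose $\mathcal V$ and $W$ by Condition 1 or Condition 2. For all sufficiently large $c$ and $N$, there is a neighborhood of the origin from which Algorithm 1 is feasible at every iteration. Every closed-loop trajectory from this neighborhood satisfies*

$$
\|x(t)\|+\|u(t)\|\le C\|x(0)\|^{1/\kappa}\,2^{-t/(2N)}.
$$

*In particular, for every smooth system with $q^*>1/3$, flexible-step MPC with the state norm attains $q^*$.*

The proof is in Appendix F. The theorem concerns the exponent. It does not assert that the MPC loop also has the prescribed rate $\theta$.

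**Remark 1.** The threshold $1/3$ in the last sentence is sharp. The system

$$
s(t+1)=s(t)/2+u(t)^2,\qquad y(t+1)=y(t)+u(t)^3
$$

has $\kappa=3$ and no one-sided mode for $\theta>1/2$, so $q^*=1/3$. Start at $(s,y)=(0,\varepsilon)$. Reducing the norm by a factor $1-\alpha$ within $N$ steps requires an input of size at least $(\alpha\varepsilon/N)^{1/3}$. This leaves $s\ge2^{-N}(\alpha\varepsilon/N)^{2/3}$, which exceeds $\varepsilon$ when $\varepsilon$ is small. Hence no fixed horizon gives descent of the norm.

## 6 Examples

*The dynamic unicycle.* In the Euler model of [1] with step size $\tau$, the only uncontrollable coordinate is the lateral position. Its eigenvalue is $1$ and its quadratic term is $\tau v\vartheta$, where $v$ is the speed and $\vartheta$ the heading. The linearization has finite loops at the origin with $v(2)=1$, $v(3)=-1$, $\vartheta(2)=\pm1$, and $v,\vartheta$ zero at all other times. Along them, $\sum_tD$ is a nonzero multiple of $\sum_tv\vartheta=\pm1$. Thus there is no quadratic obstruction, and Theorem 2 gives the exponent $1/2$ at every rate.

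*Speed against overshoot.* Consider the odd system

$$
y_1(t+1)=y_1(t)+u(t),\quad y_3(t+1)=\tfrac12y_3(t)+u(t)^3,\quad y_5(t+1)=\tfrac14y_5(t)+u(t)^5.
$$

The inputs $(2\delta,-\delta,-\delta)$ lead from $0$ to $(0,\delta^3/2,3\delta^5/4)$. It follows that $F_2=F_3=\operatorname{span}\{dy_3,dy_5\}$, $F_4=F_5=\operatorname{span}\{dy_5\}$, and $F_6=0$. By Corollary 1, $q^*(\theta)$ equals $1$ on $(1/2,1)$, $1/3$ on $(1/4,1/2)$, and $1/5$ on $(0,1/4)$.

*Unstable oscillators with nonnegative forcing.* Let $x\in\mathbb R$, $z,w\in\mathbb C$, and

$$
\dot x=u,\qquad \dot z=\lambda_1z+x^2,\qquad \dot w=\lambda_2w+|z|^2,
$$

with nonreal $\lambda_1,\lambda_2$ in the closed right half-plane. Here $L_1$ is the $x$-axis, $L_2=L_3$ is the $(x,z)$-space, and $L_4$ is the whole space. Both nonlinear terms are nonnegative, yet Corollary 2 gives exponential stabilizability at every rate, with optimal exponent $1/4$.

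## 7 Conclusions and outlook

The exponent $1/2$ of the unicycle is the only optimal exponent strictly between $1/3$ and $1$. Above $1/3$, both the exponent and a controller attaining it are now known for every smooth system. At and below $1/3$, the same holds for systems with invertible state Jacobian and no one-sided mode. We have no general formula when one-sided modes are present, and Proposition 1 shows that any such formula must involve the sizes of the eigenvalues. Global versions and numerical bounds on the horizon also remain open.

## References

[1] A. Kolsi, C. Ebenbauer, B. Gharesifard, R. Suttner. Global exponential stabilization of a force- and torque-actuated unicycle by flexible-step MPC. arXiv:2605.03726, 2026.

[2] A. Fürnsinn, C. Ebenbauer, B. Gharesifard. Flexible-step model predictive control based on generalized Lyapunov functions. *Automatica* 175, 2025.

[3] M. L. J. Hautus. Stabilization, controllability and observability of linear autonomous systems. *Indag. Math.* 32, 1970.

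[4] J. Zabczyk. Some comments on stabilizability. *Appl. Math. Optim.* 19, 1989.

[5] O. J. Sørdalen, O. Egeland. Exponential stabilization of nonholonomic chained systems. *IEEE Trans. Automat. Control* 40, 1995.

[6] R. T. M'Closkey, R. M. Murray. Exponential stabilization of driftless nonlinear control systems using homogeneous feedback. *IEEE Trans. Automat. Control* 42, 1997.

[7] P. Morin, C. Samson. Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics. *ESAIM Control Optim. Calc. Var.* 4, 1999.

[8] J.-M. Coron, L. Grüne, K. Worthmann. Model predictive control, cost controllability, and homogeneity. *SIAM J. Control Optim.* 58, 2020.

[9] E. F. P. Krendelsberger, J. Krauspenhaar, L. Bold, M. Rosenfelder, P. Eberhard, H. Ebel, K. Worthmann. Model predictive control: systematic design tailored to nonholonomic systems. arXiv:2610.29728, 2026.

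[10] H. J. Sussmann. A general theorem on local controllability. *SIAM J. Control Optim.* 25, 1987.

[11] K. Beauchard, F. Marbach. Quadratic obstructions to small-time local controllability for scalar-input systems. *J. Differential Equations* 264, 2018.

[12] K. Beauchard, F. Marbach. Factor-parity Hall sets and controllability. arXiv:2609.04056, 2026.

[13] J.-M. Coron, I. Rivas. Quadratic approximation and time-varying feedback laws. *SIAM J. Control Optim.* 55, 2017.

[14] J.-M. Coron, I. Rivas, S. Xiang. Local exponential stabilization for a class of Korteweg–de Vries equations by means of time-varying feedback laws. *Anal. PDE* 10, 2017.

[15] B. Christopherson, F. Jafari. Brockett openness profiles and gain-limited feedback stabilization. arXiv:2602.17847, 2026.

[16] H. Hermes. Nilpotent and high-order approximations of vector field systems. *SIAM Rev.* 33, 1991.

[17] R. M. Bianchini, G. Stefani. Graded approximations and controllability along a trajectory. *SIAM J. Control Optim.* 28, 1990.

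[18] J.-M. Coron. *Control and Nonlinearity.* American Mathematical Society, 2007.

[19] R. F. Brammer. Controllability in linear autonomous systems with positive controllers. *SIAM J. Control* 10, 1972.

[20] E. Cerpa, E. Crépeau. Boundary controllability for the nonlinear Korteweg–de Vries equation on any critical domain. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 26, 2009.

[21] P. Brunovský. Local controllability of odd systems. *Banach Center Publ.* 1, 1976.

[22] A. N. Livšic. Cohomology of dynamical systems. *Math. USSR Izv.* 6, 1972.

[23] J. C. Willems. Dissipative dynamical systems, Parts I and II. *Arch. Rational Mech. Anal.* 45, 1972.

[24] B. Jakubczyk, E. D. Sontag. Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. *SIAM J. Control Optim.* 28, 1990.

[25] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18, 1966.

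## Appendix A. Proof of Proposition 1

Consider a trajectory from $(0,\varepsilon)$ with $\|x\|_\theta+\|u\|_\theta\le\delta$. By (1), $\sum_t2^{-t-1}(u_1^2+u_2^3)=0$. Hence $u_1(t)^2\le2^{t+1}\delta^3$, and so

$$
|u_1(t)|^{m-1}\le(2^{t+1}\delta^3)^\beta\,\delta^{m-1-2\beta}.
$$

Applying (1) to $z$ gives

$$
\varepsilon\le\sum_t2^{-\beta(t+1)}|u_1(t)|^{m-1}|u_3(t)|\le\frac{\delta^{m+\beta}}{1-\theta}.
$$

Therefore $q^*\le1/(m+\beta)$.

Conversely, let $x_0=(y_0,z_0)\ne0$ be small. Put $\delta=\|x_0\|^{1/(m+\beta)}$ and $T=\lceil\log_2(1/\delta)\rceil$. Set all inputs to zero except

$$
u_2(0)=-(2y_0+2^{-T}\delta^2)^{1/3},\qquad u_1(T)=\delta,\qquad u_3(T)=-2^{\beta(T+1)}\delta^{1-m}z_0.
$$

Then $x(T+1)=0$, and all states and inputs are $O(\delta)$. For each $\nu\in(0,1)$, they are therefore bounded by $C\delta^{1-\nu}2^{-\nu t}$. Letting $\nu\to0$ proves the claim. $\square$

## Appendix B. Proof of Lemma 1

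For $k\le2$, the statement follows from the Kalman decomposition. Assume now that $A$ is invertible.

By the choice of coordinates, $\hat E_N(\mathbf u):=\lim_{\delta\to0}\Delta_{1/\delta}E_N(\delta\mathbf u)$ exists. Let $R_j$ be the set of values of its first $j$ layers, over all $N$ and $\mathbf u$. This set contains $0$ and is invariant under dilations. We prove the lemma by induction on $j$, together with the following statement for $j<k$:

$(Z_j)$ No nonzero polynomial in $x_1,\dots,x_j$ vanishes on $R_j$.

The statement $(Z_0)$ is trivial. Assume $(Z_{j-1})$. Suppose that the lowest weighted part $g$ of $f_j$ has degree $d<j$. Then $g$ depends only on $x_1,\dots,x_{j-1},u$. Since $x_j$ has order at least $j$,

$$
g(\hat E_N(\mathbf u),u)=\lim_{\delta\to0}\delta^{-d}f_j(E_N(\delta\mathbf u),\delta u)=0.
$$

By $(Z_{j-1})$, $g=0$, a contradiction. Hence $f_j$ has the asserted form, and $R_j$ is the set reachable from $0$ for the first $j$ layers of (4). The blocks $A_1,\dots,A_j$ are diagonal blocks of a triangular form of $A$, so they are invertible.

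Let $j<k$, and let $I$ be the space of polynomials in $x_1,\dots,x_j$ that vanish on $R_j$. By dilation invariance, $I$ is spanned by weighted homogeneous polynomials. If $p\in I$ is homogeneous of degree $d$, then $p$ has order at least $d+1$. For $d>j$, we have $dp(0)=0$. For $d\le j$, the covector $dp(0)$ lies in $F_{d+1}$ and is a combination of components of $dx_d$, so it vanishes too. Thus $dp(0)=0$ for all $p\in I$.

Every $a\in R_j$ equals $G(0)$, where $G$ is a composition of transition maps of the first $j$ layers of (4). The map $G$ is polynomial, sends $R_j$ into itself, and has an invertible Jacobian. If $p\in I$, then $p\circ G\in I$, so $dp(a)DG(0)=0$ and $dp(a)=0$. Hence $I$ is closed under partial differentiation. Since it contains no nonzero constant, $I=0$. This proves $(Z_j)$. $\square$

## Appendix C. Proof of Theorem 1

### C.1 The upper bound

Take adapted coordinates with $k\ge2$ layers for which Lemma 1 applies. Consider a trajectory with $\|x(0)\|=\varepsilon$ and $\|x\|_\theta+\|u\|_\theta\le\delta$, where $\delta$ is small. Put $z_j=(x_j,\dots,x_k)$. For $j\ge2$, Lemma 1 gives

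$$
z_j(t+1)=M_jz_j(t)+r_j(x(t),u(t)),
$$

where the eigenvalues of $M_j$ are those of $A$ on $F_j$. The function $r_j$ has no linear terms and no terms of weighted degree below $j$. We claim that

$$
\|r_j(x,u)\|_\theta\le C(\varepsilon\delta+\delta^j),\qquad \|z_j\|_\theta\le C(\varepsilon+\delta^j). \tag{9}
$$

The second estimate holds for $j=1$. Suppose that it holds below $j$. A variable of weight $w$ then has norm at most $C(\varepsilon+\delta^{\min(w,j-1)})$. Each Taylor monomial of $r_j$ has at least two factors, and their truncated weights $\min(w,j-1)$ add up to at least $j$. Since $\varepsilon\le\delta$, its norm is at most $C(\varepsilon\delta+\delta^j)$. The Taylor remainder of ordinary degree $j$ obeys the same bound. Now (1) gives the second estimate for $j$.

If $2\le k\le\kappa$, then $M_k$ has a critical left eigenvector $\eta$. Choose $x(0)$ on a fixed ray on which $\eta z_k\neq0$. By (1) and (9), $\varepsilon\le C(\varepsilon\delta+\delta^k)$. For $\delta=C\varepsilon^q$ and $\varepsilon\to0$, this forces $q\le1/k$. Part (a) follows.

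### C.2 Steering families and their values

We work with subsystems of (4), that is, sets of coordinates that evolve independently of the others. A *steering family* for a subsystem is a smooth map

$$
a\mapsto(x^a,u^a)\in\ell_\theta\times\ell_\theta,
$$

defined on an open neighborhood $\Omega$ of $0$, such that $(x^a,u^a)$ is a trajectory with $x^a(0)=a$. We do not require $u^0=0$.

We construct a steering family for (4) by adding one block of coordinates at a time. The empty subsystem has one, with $u=0$. Suppose that the current subsystem, with state $x$ and weights at most $j$, has a steering family. Let the next block be

$$
y(t+1)=My(t)+P(x(t),u(t)),\qquad y\in Y, \tag{10}
$$

with $P$ weighted homogeneous of degree $j$. Polynomials without constant term act smoothly on $\ell_\theta$. If $M$ has no critical eigenvalue, solving (10) forward therefore extends the family.

Suppose instead that all eigenvalues of $M$ have the same modulus $\rho>\theta$. For a steering family of the current subsystem, put

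$$
J(a):=\sum_{t\ge0}M^{-t-1}P(x^a(t),u^a(t)).
$$

We call $J(0)$ the *value* of the family. Two operations produce new families.

*Scaling.* For real $\delta\ne0$, the trajectories $(\Delta_\delta x^a,\delta u^a)$, indexed by their initial states, form a family with value $\delta^jJ(0)$.

*Closing.* Take any trajectory from $0$ of finite length $T$, and choose $\delta$ with $\Delta_{1/\delta}x(T)\in\Omega$. From each initial state near $0$, apply the same $T$ inputs and continue with the scaled family. This gives a family with value

$$
\sum_{t<T}M^{-t-1}P(x(t),u(t))+\delta^jM^{-T}J(\Delta_{1/\delta}x(T)). \tag{11}
$$

**Lemma 2.** *Let $v_1,\dots,v_r$ be values of steering families. Suppose that there is a sequence of time tuples $0=t_1<\dots<t_r$ whose gaps tend to infinity, together with invertible linear maps $\Lambda$, such that $\Lambda(M/\rho)^{-t_i}\to G_i$ for each $i$. If $G_1v_1,\dots,G_rv_r$ positively span $Y$, then the subsystem extended by (10) has a steering family.*

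*Proof.* Choose $c^*\in(0,\infty)^r$ with $\sum_ic_i^*G_iv_i=0$. For $c$ near $c^*$, put $\delta_i=(c_i\rho^{t_i})^{1/j}$. Starting from $a$, use the $i$-th family, scaled by $\delta_i$, on $[t_i,t_{i+1})$, where $t_{r+1}=\infty$. With $g_i=t_{i+1}-t_i$, the rescaled switching states are

$$
a_1=\Delta_{1/\delta_1}a,\qquad a_{i+1}=\Delta_{\delta_i/\delta_{i+1}}x^{i,a_i}(g_i).
$$

The linear map $x\mapsto\Delta_{\rho^{-g/j}}x(g)$ on $\ell_\theta$ has norm at most $C\theta^g\max(1,\rho^{-g})$, which tends to zero as $g\to\infty$. Hence, for $a=0$, each $a_i$ tends to zero in $C^1$ as a function of $c$. In particular, the concatenation is defined for large gaps and small $a$.

The sum $\sum_tM^{-t-1}P$ along the concatenation equals

$$
\mathcal J(a,c)=\sum_ic_i(M/\rho)^{-t_i}J^i_{g_i}(a_i),
$$

where $J^i_g$ is the series for $J^i$ truncated after $g$ terms. Since $\rho>\theta$, we have $J^i_g\to J^i$ in $C^1$ near $0$. Therefore $\Lambda\mathcal J(0,\cdot)$ converges in $C^1$ near $c^*$ to $c\mapsto\sum_ic_iG_iv_i$. This linear map is surjective and vanishes at $c^*$. So for some fixed time tuple, $\mathcal J(0,\cdot)$ has a zero at which its derivative is surjective.

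The implicit function theorem gives a smooth $c(a,b)$ with $b+\mathcal J(a,c(a,b))=0$ for small $(a,b)$. Along the corresponding trajectory, set

$$
y(t)=-\sum_{s\ge t}M^{t-s-1}P(x(s),u(s)).
$$

This solves (10), satisfies $y(0)=b$, and depends smoothly on $(a,b)$ in $\ell_\theta$. $\square$

### C.3 A steering family for (4)

We treat the layers in increasing order. After a linear change within layer $j$, we add its coordinates in three stages:

1. the spectral subspace of the noncritical eigenvalues;
2. if $j$ is even, the generalized eigenspaces of the positive critical eigenvalues, in increasing order;
3. the remaining spectral subspace, in block lower triangular form with real irreducible diagonal blocks of size one or two.

Stage 1 was handled in C.2. In stage 3, $P$ may contain linear terms in earlier coordinates of the same layer.

*Stage 2.* Write $M=\rho e^H$ with $H$ nilpotent. Here $P$ depends only on the lower layers and on $u$. Let $\eta$ be any nonzero real left eigenvector of $M$. We first find a value $v$ with $\eta v<0$.

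There is no one-sided mode, so some trajectory of the lower layers makes the sum in (5) negative. Extend it, with zero initial state, to the current subsystem. Choose $\sigma\in(\theta,\rho)$ larger than the moduli of all eigenvalues already treated in layer $j$. Each coordinate of weight $w$ is then $O(\sigma^{tw/j})$. Close the trajectory at time $T$ with $\delta=C_1\sigma^{T/j}$, where $C_1$ is large and fixed. The last term in (11) is $O(\|M^{-T}\|\sigma^T)$ and tends to zero. For large $T$, the resulting value satisfies $\eta v<0$.

A Jordan basis gives $Y=\bigoplus_{d\ge0}Y_d$ with $HY_d=Y_{d+1}$. Let $\pi$ be the projection onto $Y_0$ along $HY$. The left eigenvectors of $M$ are exactly the nonzero covectors that annihilate $HY$. By the previous paragraph, the projections $\pi v$ of all values lie in no closed half-space of $Y_0$ with $0$ on its boundary. Hence they positively span $Y_0$.

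The subspaces $e^{-sH}Y_0$, $s\ge0$, span $Y$. Thus finitely many vectors $e^{-s_iH}\pi v_i$ positively span $Y$. This property survives small perturbations and multiplication by $e^{sH}$, so we may assume $0=s_1<\dots<s_r$. Let $\Lambda_T$ act on $Y_d$ as $T^{-d}$, and put $t_i=\lfloor s_iT\rfloor$. Then

$$
\Lambda_Te^{-t_iH}=e^{-(t_i/T)H}\Lambda_T\longrightarrow e^{-s_iH}\pi\qquad(T\to\infty),
$$

and Lemma 2 applies.

*Stage 3.* We first show that some value is nonzero. Suppose that all values vanish, and fix one family, with function $J$. Take any finite trajectory from $0$ of the subsystem extended by (10). Multiply its inputs by a small $\delta$ and close it with the unscaled family. By (11),

$$
\delta^jy(T)+J(\Delta_\delta x(T))=0.
$$

Let $J_{[j]}$ be the part of weighted degree $j$ in the Taylor expansion of $J$. Comparing coefficients of $\delta^j$ shows that $y+J_{[j]}(x)$ vanishes at every state reachable from $0$ in (4). Each of its components therefore has order at least $j+1$ for (2), and so has its differential in $F_{j+1}$.

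This differential is a component of $dy$ plus a combination of differentials of earlier coordinates of layer $j$. For $j<\kappa$, this contradicts the choice of adapted coordinates. For $j=\kappa$, the invariant subspace $F_{\kappa+1}\subset F_\kappa$ has no critical eigenvalue. It thus consists of combinations of differentials of the coordinates from stage 1, which is again a contradiction.

So there is a value $v\ne0$. If $M=\rho$ is a positive scalar, then $j$ is odd. Scaling by $-1$ gives the value $-v$, and Lemma 2 applies to $v,-v$ with $\Lambda=I$.

Otherwise, in a suitable basis, $R=M/\rho$ is either the scalar $-1$ or a planar rotation by an angle outside $\pi\mathbb Z$. The vectors $v,R^{-1}v,\dots,R^{1-r}v$ then positively span $Y$ for some $r$. Choose $T\to\infty$ with $R^T\to R$, and apply Lemma 2 with $t_i=(i-1)T$ and $\Lambda=I$.

This completes the induction, so (4) has a steering family.

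### C.4 Steering the original system

Define, on bounded subsets of $\ell_\theta\times\ell_\theta$ and for small $\delta$,

$$
\mathcal G_\delta(x,u):=\Big(x(0),\ \big(x(t+1)-f^\delta(x(t),u(t))\big)_{t\ge0}\Big)\in\mathbb R^n\times\ell_\theta.
$$

We have $f^\delta(0,0)=0$, and $f^\delta\to f^0$ in $C^1$ uniformly on bounded sets. Hence $\mathcal G_\delta\to\mathcal G_0$ in $C^1$ on bounded sets. Let $w^*$ be the member of the steering family that starts at $0$, so that $\mathcal G_0(w^*)=0$.

The derivative $D\mathcal G_0(w^*)$ has a bounded right inverse $\Gamma$. Indeed, for any forcing in $\ell_\theta$, the linearized equations with zero input variation can be solved in $\ell_\theta$ layer by layer, by Section 2. Adding a derivative of the steering family then adjusts the initial state.

On a fixed small ball and for all small $\delta$, the map $\xi\mapsto\mathcal G_\delta(w^*+\Gamma\xi)$ has derivative within $1/2$ of the identity. Its value at $0$ tends to $0$ with $\delta$. By the contraction principle, there are $r,C>0$ such that $\mathcal G_\delta(x,u)=(a,0)$ has a solution of norm at most $C$ whenever $V(a)\le r$ and $\delta$ is small.

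For small $x_0\ne0$, take $\delta=V(x_0)/r$ and $a=\Delta_{1/\delta}x_0$. Then $(\Delta_\delta x,\delta u)$ is a trajectory of (2) from $x_0$ that satisfies (6). Since $V(x_0)\le C\|x_0\|^{1/\kappa}$, part (b) follows.

### C.5 The analytic case

Here $\kappa=\infty$, so $A$ is invertible and the maps $\varphi_u=f(\cdot,u)$ are local diffeomorphisms. In the spirit of [24], define vector fields by

$$
\partial_s\varphi_{su}=Y_u(s,\cdot)\circ\varphi_{su},\qquad Y_u(s,\cdot)=\sum_{d\ge1}s^{d-1}Y_{u,d}.
$$

Let $\mathfrak L$ be the Lie algebra of analytic germs at $0$ generated by all $(\varphi_0^i)_*Y_{u,d}$ with $i\in\mathbb Z$.

Nagano's theorem [25] states that a Lie algebra of analytic vector fields has, through each point, an analytic integral manifold whose tangent spaces are spanned by the values of these fields. The ring of analytic germs is Noetherian, so finitely many elements of $\mathfrak L$ generate the same module as $\mathfrak L$. Applying the theorem to the Lie algebra they generate gives a manifold germ $\mathcal M$ through $0$. All of $\mathfrak L$ is tangent to it, and $T_0\mathcal M=\mathfrak L(0)$.

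These two properties determine the germ, so $\varphi_0(\mathcal M)=\mathcal M$. For small $u$, the fields $Y_u(s,\cdot)$, $0\le s\le1$, are analytic on a fixed neighborhood. By the identity theorem, they are tangent there to a fixed connected piece of $\mathcal M$. Hence $f(x,u)\in\mathcal M$ for all small $x\in\mathcal M$ and small $u$.

Next we show that $\bigcap_kF_k$ annihilates $T_0\mathcal M$. Take adapted coordinates with any number $k$ of layers. Say that a field $Y$ has *weight $d$* if $\delta^d(\Delta_{1/\delta})_*Y$ extends smoothly to $\delta=0$ near the origin. By Lemma 1, $f^\delta(\cdot,su)$ is a smooth family of local diffeomorphisms, also at $\delta=0$. Consequently $Y_{u,d}$ has weight $d$, and push-forward by $\varphi_0^{\pm1}$ preserves weights. Brackets add weights. Each iterated bracket $Y$ of the generators thus has a weight $d$ that is independent of $k$. For $k>d$, the $k$-th layer of $Y(0)$ must vanish, so $F_k$ annihilates $Y(0)$.

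The decreasing spaces $F_k$ are eventually constant. Since $\kappa=\infty$, the matrix $A$ therefore has a critical eigenvalue on $(T_0\mathcal M)^\perp$. Choose coordinates in which $\mathcal M=\{z=0\}$. Invariance of $\mathcal M$ gives

$$
z(t+1)=Mz(t)+r(t),\qquad \|r(t)\|\le C\|(x(t),u(t))\|\,\|z(t)\|,
$$

where $M$ represents $A$ on $(T_0\mathcal M)^\perp$. Let $\eta$ be a critical left eigenvector of $M$.

Suppose that $\|x\|_\theta+\|u\|_\theta\le\delta$ with $\delta$ small. Then (1) gives first $\|z\|_\theta\le C\|z(0)\|$ and then $|\eta z(0)|\le C\delta\|z(0)\|$. Let $x(0)\to0$ with $z(0)$ on a fixed ray on which $\eta z\ne0$. The last inequality keeps $\delta$ bounded away from zero, which excludes $\delta=\gamma(\|x(0)\|)$. This proves (c). $\square$

## Appendix D. Proof of Corollary 2

Choose $\tau>0$ with $\tau|\operatorname{Im}\lambda|<\pi$ for all eigenvalues $\lambda$ of $A_c$. Let $f$ be the time-$\tau$ map of (7), with $\mathbb U=L^\infty([0,\tau];\mathbb R^m)$. It is analytic, and $A=e^{\tau A_c}$ is invertible. Its positive eigenvalues come exactly from the real eigenvalues of $A_c$. By Gronwall's inequality, the bounds in the corollary are equivalent to those of Definition 1 with $\theta=e^{-\mu\tau}$. By Corollary 1 and Theorem 1, it remains to prove $F_{k+1}=L_k^\perp$.

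Let $\psi$ have order at least $k+1$. Any trajectory from $0$ can be delayed so that it ends at a multiple of $\tau$. Thus $\psi$ is $O(\delta^{k+1})$ at the endpoint for piecewise constant inputs $\delta v_1,\dots,\delta v_r$ of arbitrary small durations. Differentiate once in each duration at zero, and compare coefficients in $\delta$ and in the $v_i$. Every iterated Lie derivative of $\psi$ that involves at most $k$ control fields then vanishes at $0$. Hence $d\psi(0)\in L_k^\perp$.

For the converse we use the existence of coordinates adapted to a Lie algebra filtration [16], [17]. Give $g_0$ weight $0$ and $g_1,\dots,g_m$ weight $1$. Adjoin the constant fields with weight $k+1$, so that the rank condition holds. The cited result gives coordinates $(x_1,\dots,x_{k+1})$ with the following properties. The differentials of the components of $x_{k+1}$ span $L_k^\perp$. The $j$-th layer of $g_0$ has no terms of weighted degree below $j$, and that of $g_i$, $i\ge1$, has none below $j-1$.

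After the substitution $(x,u)\mapsto(\Delta_\delta x,\delta u)$, system (7) therefore converges to a polynomial cascade as $\delta\to0$. So $x_{k+1}$ has order at least $k+1$, and $L_k^\perp\subset F_{k+1}$. $\square$

## Appendix E. Proof of Theorem 2

In case (a), $\kappa=1$ and there are no even layers, so Theorem 1 applies. For the other cases, take linear coordinates $(x_1,x_2)$ with $S=\{x_2=0\}$. Then $P_2$ is the second layer of $Q$, restricted to $S\times\mathbb U$.

*Case (b).* We have $\kappa\ge2$. If $\kappa>2$, there is a complex-valued $\psi$ of order at least $3$ whose differential $\eta$ is a critical left eigenvector. Let $h$ be the quadratic part of $\psi$, restricted to $S$. The function $\psi\circ f-\lambda\psi$ has no linear part, and it is $O(\delta^3)$ at $(E_N(\delta\mathbf u),\delta u)$. Its quadratic part therefore vanishes on $S\times\mathbb U$. This is (O1), which is excluded. Hence $\kappa=2$.

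Suppose that $(\lambda,\eta)$ is a one-sided mode. Let $Z$ be the vector space of trajectories of the linearization in $S$ whose states and inputs are eventually zero. Let $Z_0$ consist of those that start at $0$. The quadratic form

$$
I:=\sum_t\lambda^{-t-1}\eta Q(x(t),u(t))
$$

on $Z$ is nonnegative on $Z_0$. For $x\in S$, let $h(x)$ be the infimum of $I$ over the elements of $Z$ that start at $x$. This is finite, since $x$ can be steered to $0$ and can be reached from $0$.

Choose a linear map $\zeta\colon S\to Z$ such that $\zeta(x)$ starts at $x$, and write $I(\cdot,\cdot)$ for the bilinear form of $I$. Finiteness of $h(x)$ means that $I(\zeta(x),\cdot)$ is bounded on $Z_0$ for the seminorm $I^{1/2}$. Moreover,

$$
h(x)=I(\zeta(x))-\|I(\zeta(x),\cdot)\|^2,
$$

with the norm of the dual Hilbert space. Thus $h$ is a quadratic form. By its definition,

$$
\lambda h(x)\le\eta Q(x,u)+h(Ax+Bu).
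$$

This is (O2), which is also excluded. So there is no one-sided mode, and Theorem 1 gives (b).

*Case (c).* Let $(\lambda,\eta,h)$ be an obstruction, and set $\psi(x)=\eta x+h(x_1)$. Taylor expansion gives

$$
\psi(f(x,u))-\lambda\psi(x)=D(x_1,u)+O\big(\|x_2\|\,\|(x,u)\|+\|(x,u)\|^3\big).
$$

Fix a real unit vector $e$ with $e_1=0$ and $\eta e\ne0$. In case (O2), choose its sign so that $\eta e>0$. Consider a trajectory from $\varepsilon e$ with $\|x\|_\theta+\|u\|_\theta\le\delta$. Estimate (9) with $k=2$ gives $\|x_2\|_\theta\le C(\varepsilon+\delta^2)$. Multiplying the expansion by $\lambda^{-t-1}$ and summing yields

$$
-\varepsilon\,\eta e=\sum_{t\ge0}\lambda^{-t-1}D(x_1(t),u(t))+O(\varepsilon\delta+\delta^3).
$$

Under either (O1) or (O2), it follows that $\varepsilon\le C(\varepsilon\delta+\delta^3)$. Hence $q^*(\theta)\le1/3$.

*The set of values.* For $\theta$ close to $1$, the three cases do not depend on $\theta$. Thus $q^*\in[0,1/3]\cup\{1/2,1\}$. Proposition 1 realizes $(0,1/3]$. The transition maps $(y,z)$, $(y+u_1u_2,\,z+u_3)$, and $(y+u_1,\,z+u_2)$ realize $0$, $1/2$, and $1$, respectively. $\square$

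## Appendix F. Proof of Theorem 3

We claim that, for large $c$ and $N$, every small $x^0\ne0$ admits a trajectory with

$$
\mathcal V(x^i)\le cW(x^0),\qquad \|u^i\|\le cW(x^0)\quad(i<N),\qquad \mathcal V(x^N)\le\tfrac14\mathcal V(x^0). \tag{12}
$$

Under Condition 1, the trajectory in (6) satisfies $V(x(t))\le C\theta^{t/\kappa}V(x^0)$, which gives (12).

Under Condition 2, follow that trajectory until time $T=N-n$. Since $V(x^0)\le C\|x^0\|^{1/2}$,

$$
\|x_1(T)\|\le C\theta^T\|x^0\|^{1/2},\qquad \|x_2(T)\|\le C\theta^T\|x^0\|.
$$

Then apply $n$ inputs, linear in $x_1(T)$, that steer the linearization from $(x_1(T),0)\in S$ to $0$. The resulting state of (2) has norm at most

$$
C\big(\|x_2(T)\|+\|x(T)\|^2\big)\le C\theta^T\|x^0\|.
$$

The constants do not depend on $T$, so (12) holds for large $c$ and $N$.

A trajectory satisfying (12) is feasible, because its weighted sum in (8) is at most $\big(\frac{N-1}{4N}+\frac14\big)\mathcal V(x^0)$. Conversely, by (8), every feasible point satisfies

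$$
\mathcal V(x^i)\le2Nc\,W(x^0),\qquad \|u^i\|\le cW(x^0).
$$

Each iteration of Algorithm 1 lasts at most $N$ steps and at least halves $\mathcal V$. The next iteration is therefore feasible, and $W$ decreases by a factor of at least $\sqrt2$. It follows that

$$
\mathcal V(x(t))+\|u(t)\|\le C\,W(x(0))\,2^{-t/(2N)}.
$$

Near the origin, $\|x\|\le C\mathcal V(x)$ and $W(x)\le C\|x\|^{1/\kappa}$. This proves the stated bound.

Finally, suppose that $q^*>1/3$. By Theorem 2, the assumptions of Theorem 1(b) hold for $\theta$ close to $1$, with $\kappa=1/q^*\in\{1,2\}$. For $\kappa=1$, Condition 1 in the original coordinates uses the state norm. For $\kappa=2$, Condition 2 does. $\square$
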